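# Tradeoff directions as tangents to the properly efficient set. The role of weakly compact bases

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a Banach space be ordered by a closed convex cone with a base. We prove that the tradeoff directions at properly efficient points of all closed convex sets are tangent to the properly efficient set if and only if the cone has a weakly compact base. In that case each tradeoff direction is the derivative of a continuous curve of properly efficient points, and one continuous map detects all tradeoff directions of the set. For every other cone with a base we construct a convex body with an isolated efficient point which is properly efficient and has a whole hyperplane of tradeoff directions. For arbitrary closed sets the tangency holds if and only if the cone has a compact base.

**Key words:** tradeoff directions, proper efficiency, tangent cones, weakly compact base

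## 1 Introduction

Tradeoff directions were introduced by Henig and Buchanan [12] as the efficient points of the tangent cone; see [15] for nonconvex problems. They are meant to indicate how one can move along the efficient set. Bednarczuk [2, Th. 3.4] justifies this for closed convex sets in a weakly complete Banach space ordered by a completely regular cone with a *compact* base. Our aim is to find all ordering cones for which her theorem holds, and to strengthen its conclusion for these cones.

Let $Y$ be a real Banach space with closed unit ball $B$, and let $\Omega\ne\{0\}$ be a closed convex pointed cone in $Y$. For a cone $C$ we put $C^{\geq}=C\setminus\{0\}$. The sets of *efficient* and *properly efficient* points of $A\subset Y$ are

$$P(A)=\{y\in A\mid A\cap(y+\Omega^{\geq})=\emptyset\},$$

$$GP(A)=\{y\in A\mid A\cap(y+C^{\geq})=\emptyset\ \text{ for some convex cone } C\neq Y \text{ with } \Omega^{\geq}\subset\operatorname{int}C\}.$$

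A *base* of $\Omega$ is a convex set $\Theta$ with $0\notin\operatorname{cl}\Theta$ and $\Omega=\operatorname{cone}\Theta$. A base exists if and only if some $f\in Y^*$ is *strictly positive*, that is, $f>0$ on $\Omega^{\geq}$. Without such a functional no set has a properly efficient point, so **we assume throughout that $\Omega$ has a base**.

The tangent cone $T_A(y)$ at $y\in A$ consists of all limits of $(y_n-y)/t_n$ with $y_n\in A$ and $t_n\downarrow0$. If $A$ is convex, then $T_A(y)=\operatorname{cl}\operatorname{cone}(A-y)$, and $\operatorname{dist}(y+td,A)/t\to0$ as $t\downarrow0$ for each $d\in T_A(y)$.

**Definition 1.1** ([12], [2]) *The* tradeoff directions *of $A$ at $y$ are the elements of $PT_A(y)=P(T_A(y))$. The* proper tradeoff directions *are the elements of $GPT_A(y)=GP(T_A(y))$.*

In this notation the conclusion of [2, Th. 3.4] is

$$PT_A(y)\subset T_{GP(A)}(y)\qquad\text{for } y\in GP(A). \tag{1}$$

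We prove the following.

* Inclusion (1) holds for all closed convex sets if and only if $\Omega$ has a weakly compact base. In that case sequences can be replaced by continuous curves (Theorem 3.4).
* For such cones and closed convex sets with $GP(A)\neq\emptyset$, the separate necessary and sufficient conditions of [2, Th. 3.4 and 3.5] can be replaced by one exact criterion (Corollary 3.1). For cones with a bounded base the same criterion describes the strictly efficient tangent directions (Theorem 3.1).
* If $\Omega$ has no weakly compact base, then $PT_A(y)$ can be a hyperplane while $T_{P(A)}(y)=\{0\}$, with $A$ a convex body and $y\in GP(A)$ (Theorem 3.3).
* Inclusion (1) holds for all closed sets if and only if $\Omega$ has a compact base (Theorem 3.5).

Inclusions similar to (1) are studied in sensitivity analysis by Tanino [18], Shi [17], Bednarczuk and Song [4] and, for weak contingent derivatives, by Le and Pham [14]. The sufficiency of a weakly compact base for approximation by *sequences* of efficient points is close to known results on convergence of minimal sets [16], [3], and the sufficiency part of Theorem 3.5 follows the usual compactness argument. The new points are the necessity results, the curves and the exact criterion.

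The closest negative result we know is that of Daniilidis, De Bernardi and Miglierina [9, Prop. 3.7], who found an isolated efficient point of a convex set in $\ell^2$ ordered by $\ell^2_+$. Their point is not properly efficient, so it does not contradict (1), and their construction concerns that particular cone.

## 2 Basic facts and definitions

We write $\rho(z)=\operatorname{dist}(z,\Omega)$. The function $\rho$ is sublinear and $1$-Lipschitz.

**Definition 2.1** *A point $y\in A$ is* strictly efficient *([3], [7]), $y\in StP(A)$, if $a_n\in A$ and $\rho(a_n-y)\to0$ imply $a_n\to y$. It is* super efficient *([5]) with constant $L\ge1$, $y\in SE(A)$, if*

$$\|a-y\|\le L\rho(a-y)\quad\text{for all } a\in A.$$

Clearly $SE(A)\subset StP(A)\subset P(A)$ and $GP(A)\subset P(A)$. The following facts are essentially known (see [5], [3], [7], [9]). We include the short proofs.

**Proposition 2.1** *Let $A\subset Y$ and $y\in A$.*

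*(i) $SE(A)\subset GP(A)$, with equality if $\Omega$ has a compact base.*

*(ii) If $A$ is convex and $StP(T_A(y))\ne\emptyset$, then $y\in SE(A)$.*

*(iii) If $A$ is closed and convex and $\Omega$ has a weakly compact base, then $P(A)=StP(A)$ and $GP(A)=SE(A)$.*

**Proof.** (i). Let $\Theta$ be a base and $m=\inf_{\theta\in\Theta}\|\theta\|>0$. Let $y\in SE(A)$ with constant $L$, and let $0<\delta<m/(L+1)$. The convex cone $C=\operatorname{cone}(\Theta+\delta B)$ differs from $Y$, and $\Omega^{\geq}\subset\operatorname{int}C$. If $z\in(A-y)\cap\lambda(\Theta+\delta B)$ with $\lambda>0$, then $\lambda(m-\delta)\le\|z\|\le L\lambda\delta$, which is impossible. Hence $y\in GP(A)$.

Now let $\Theta$ be compact, $\mu=\max_{\theta\in\Theta}\|\theta\|$, and let $y\in GP(A)$ with the cone $C$. Choose $\delta>0$ with $\Theta+\delta B\subset\operatorname{int}C$. For $z\in A-y$, $\lambda\ge0$ and $\theta\in\Theta$ we have $\|z-\lambda\theta\|\ge\lambda\delta$. Therefore $\|z\|\le(1+\mu/\delta)\|z-\lambda\theta\|$, and $y\in SE(A)$.

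(ii). Let $d\in StP(T_A(y))$. If $y\notin SE(A)$, there are unit vectors $z_n\in T_A(y)$ with $\rho(z_n)\to0$. Since $d+z_n\in T_A(y)$, this contradicts the choice of $d$.

(iii). Let $\Theta$ be a weakly compact base and $y\in A\setminus StP(A)$. By convexity there are $r>0$ and $a_n\in A$ with $\|a_n-y\|=r$ and $\rho(a_n-y)\to0$. Take $\lambda_n\ge0$ and $\theta_n\in\Theta$ with $a_n-y-\lambda_n\theta_n\to0$. Along a subsequence, $\lambda_n\to\lambda>0$ and $\theta_n\to\theta\in\Theta$ weakly. As $A$ is weakly closed, $y+\lambda\theta\in A$, so $y\notin P(A)$.

Finally, let $y\in GP(A)$ with the cone $C$. Then $T_A(y)\cap\operatorname{int}C=\emptyset$, so $0\in P(T_A(y))=StP(T_A(y))$. By (ii), $y\in SE(A)$. $\square$

The derivative of a curve of properly efficient points need not be a tradeoff direction. An exact criterion must therefore use special curves.

**Example 2.1** Let $\Omega=R^3_+$ and

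$$A=\{x\in R^3\mid x_1+x_2\le0,\ \ x_3+(3x_1+x_2)^2\le0\},\qquad c(t)=(t,-2t,-t^2).$$

The point $c(0)=0$ maximizes $x_1+x_2+x_3$ over $A$. For $t>0$ the point $c(t)$ maximizes $6tx_1+2tx_2+x_3$ over $A$. Thus $c(t)\in GP(A)$ for all $t\ge0$. However, $c'(0)=(1,-2,0)$ is dominated by $(1,-1,0)$, which lies in $T_A(0)$ because $(t,-t,-4t^2)\in A$.

## 3 Main results

We begin with cones having a bounded base. For such a cone, separation gives $g\in Y^*$ with $g(\omega)\ge2\|\omega\|$ for all $\omega\in\Omega$. Put $\gamma=\|g\|$ and, for $\varepsilon>0$,

$$p_\varepsilon(z)=\varepsilon^{-1}\rho(z)-g(z),\qquad k_\varepsilon=\varepsilon^{-1}+\gamma+2 .$$

The function $p_\varepsilon$ is sublinear and Lipschitz with constant $\varepsilon^{-1}+\gamma$. For each $\omega\in\Omega$ we have $-g(z)\le-2\|z\|+(\gamma+2)\|z-\omega\|$. Hence

$$-\gamma\|z\|\le p_\varepsilon(z)\le-2\|z\|+k_\varepsilon\rho(z)\qquad\text{for all } z\in Y. \tag{2}$$

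Given $A\subset Y$ and $x\in Y$, we consider the set of Ekeland points

$$M(\varepsilon,x)=\{a\in A\mid p_\varepsilon(a-x)\le p_\varepsilon(a'-x)+\|a'-a\|\ \text{ for all } a'\in A\}.$$

The use of Ekeland's principle to produce super efficient points goes back to Borwein and Zhuang [5]. Part (iii) below is proved by the method of Georgiev's parametric variational principle [11], which Veselý [19] applied to support points of convex sets.

**Lemma 3.1** *Let $\Omega$ have a bounded base, and let $A$ be closed with $SE(A)\ne\emptyset$. There is $\varepsilon_0>0$ such that the following hold for $(\varepsilon,x)\in\Lambda=(0,\varepsilon_0]\times Y$.*

*(i) $\emptyset\ne M(\varepsilon,x)\subset SE(A)$.*

*(ii) For $a\in M(\varepsilon,x)$ and $a'\in A$,*

$$\rho(a-x)\le\rho(a'-x)+\varepsilon(\gamma+1)\|a-a'\|. \tag{3}$$

*(iii) If $A$ is convex, there is a continuous map $R:\Lambda\to A$ with $R(\varepsilon,x)\in M(\varepsilon,x)$.*

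**Proof.** Let $y_0\in SE(A)$ with constant $L_0$, and put $\varepsilon_0=1/(L_0(\gamma+1))$. For $\lambda=(\varepsilon,x)\in\Lambda$ write $F(\lambda,a)=p_\varepsilon(a-x)$. Since $p_\varepsilon(a-y_0)\ge\|a-y_0\|$ for $a\in A$, we have

$$F(\lambda,a)\ge\|a-y_0\|-(\varepsilon^{-1}+\gamma)\|x-y_0\|. \tag{4}$$

(i). By (4), $F(\lambda,\cdot)$ is bounded below on $A$. Ekeland's principle [10] gives $M(\varepsilon,x)\ne\emptyset$. If $a\in M(\varepsilon,x)$ and $a'\in A$, then subadditivity and (2) yield

$$0\le p_\varepsilon(a'-a)+\|a'-a\|\le-\|a'-a\|+k_\varepsilon\rho(a'-a).$$

Thus $a\in SE(A)$.

(ii). Multiply the inequality defining $M(\varepsilon,x)$ by $\varepsilon$ and use $g(a-a')\le\gamma\|a-a'\|$.

(iii). We construct continuous maps $s_0,s_1,\ldots:\Lambda\to A$ by induction. Given $s_j$ for $j<n$, put

$$F_n(\lambda,a)=F(\lambda,a)+\sum_{j<n}2^{-j-1}\|a-s_j(\lambda)\|,\qquad m_n(\lambda)=\inf_{a\in A}F_n(\lambda,a).$$

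The function $m_n$ is finite and continuous. Indeed, fix $\lambda_0\in\Lambda$. By (4) and the continuity of $F_n(\cdot,y_0)$, for all $\lambda$ near $\lambda_0$ the infimum can be taken over one bounded subset of $A$. On that subset $F_n(\lambda,\cdot)\to F_n(\lambda_0,\cdot)$ uniformly as $\lambda\to\lambda_0$.

The sets $U_a=\{\lambda\mid F_n(\lambda,a)<m_n(\lambda)+4^{-n}\}$, $a\in A$, therefore form an open cover of the metric space $\Lambda$. Take a locally finite partition of unity $(\psi_i)$ with $\psi_i$ supported in $U_{a_i}$, and put $s_n=\sum_i\psi_ia_i$. By convexity of $A$ and of $F_n(\lambda,\cdot)$, the continuous map $s_n$ takes values in $A$ and

$$F_n(\lambda,s_n(\lambda))<m_n(\lambda)+4^{-n}. \tag{5}$$

Omitting $\lambda$ and using $F_{n+1}(s_n)=F_n(s_n)$, we get

$$m_n+2^{-n-1}\|s_{n+1}-s_n\|\le F_{n+1}(s_{n+1})<F_{n+1}(s_n)+4^{-n-1}<m_n+\tfrac54\,4^{-n}.$$

Hence $\|s_{n+1}-s_n\|\le\frac52\,2^{-n}$, and $(s_n)$ converges uniformly to a continuous map $R:\Lambda\to A$. The function $F_n-F$ is $1$-Lipschitz in $a$, so (5) implies

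$$F(s_n)\le F(a')+\|a'-s_n\|+4^{-n}\qquad\text{for all } a'\in A.$$

In the limit we obtain $R(\varepsilon,x)\in M(\varepsilon,x)$. $\square$

The map $R$ depends neither on a reference point nor on a direction. It nevertheless recognizes the strictly efficient and the super efficient tangent directions at every point of $A$.

**Theorem 3.1** *Let $\Omega$ have a bounded base, and let $A$ be closed and convex with $SE(A)\ne\emptyset$. Let $R:(0,\varepsilon_0]\times Y\to SE(A)$ be the continuous map of Lemma 3.1. For all $y\in A$ and $d\in Y$ the following hold.*

*(i) $d\in StP(T_A(y))$ if and only if*

$$\lim_{\varepsilon\downarrow0,\ t\downarrow0}\frac{R(\varepsilon,y+td)-y}{t}=d. \tag{6}$$

*(ii) $d\in SE(T_A(y))$ if and only if, for some fixed $\varepsilon\in(0,\varepsilon_0]$,*

$$\lim_{t\downarrow0}\frac{R(\varepsilon,y+td)-y}{t}=d. \tag{7}$$

*More precisely, if $d\in SE(T_A(y))$ with constant $L$, then for all $t>0$ and all $\varepsilon\in(0,\varepsilon_0]$ with $2L(\gamma+1)\varepsilon\le1$,*

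$$\|R(\varepsilon,y+td)-(y+td)\|\le(2L+1)\operatorname{dist}(y+td,A). \tag{8}$$

**Proof.** Write $T=T_A(y)$ and $v(\varepsilon,t)=(R(\varepsilon,y+td)-y)/t$. By convexity of $A$, $v(\varepsilon,t)\in T$.

*Necessity in (i).* Let $d\in StP(T)$. Take positive sequences $\varepsilon_n\to0$ and $t_n\to0$, and put $v_n=v(\varepsilon_n,t_n)$. Choose $w_n\to d$ with $y+t_nw_n\in A$. Apply (3) with $a'=y+t_nw_n$ and divide by $t_n$. This gives

$$\rho(v_n-d)\le\eta_n+\varepsilon_n(\gamma+1)\|v_n-d\|,\qquad \eta_n=(1+\varepsilon_n(\gamma+1))\|w_n-d\|\to0.$$

Suppose that $\|v_n-d\|\ge r>0$ along a subsequence, and put $z_n=r(v_n-d)/\|v_n-d\|$. Then $d+z_n\in T$ by convexity, $\|z_n\|=r$, and

$$\rho(z_n)\le\eta_n+\varepsilon_n(\gamma+1)r\to0.$$

This contradicts $d\in StP(T)$. Hence $v_n\to d$.

*Necessity in (ii).* Let $d\in SE(T)$ with constant $L$, and let $2L(\gamma+1)\varepsilon\le1$. Put $x=y+td$ and $a=R(\varepsilon,x)$. Since $(a-y)/t\in T$, we have $\|a-x\|\le L\rho(a-x)$. By (3), for every $a'\in A$,

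$$\|a-x\|\le L\|a'-x\|+\tfrac12\|a-a'\|\le(L+\tfrac12)\|a'-x\|+\tfrac12\|a-x\|.$$

This proves (8), and (7) follows.

*Sufficiency in (i) and (ii).* Each of (6) and (7) implies $d\in T$. Put

$$r_\varepsilon=\limsup_{t\downarrow0}\|v(\varepsilon,t)-d\|.$$

Let $w\in\operatorname{cone}(A-y)$. For small $t>0$ we have $y+tw\in A$. With $v=v(\varepsilon,t)$, the definition of $M(\varepsilon,y+td)$ and homogeneity give

$$p_\varepsilon(v-d)\le p_\varepsilon(w-d)+\|w-d\|+\|v-d\|.$$

Using both sides of (2) and letting $t\downarrow0$, we obtain

$$\|w-d\|\le(\gamma+1)r_\varepsilon+k_\varepsilon\rho(w-d). \tag{9}$$

By continuity, (9) holds for all $w\in T$.

Under (7), $r_\varepsilon=0$ for some $\varepsilon$, so $d\in SE(T)$. Under (6), $r_\varepsilon\to0$ as $\varepsilon\downarrow0$. If $w_n\in T$ and $\rho(w_n-d)\to0$, then (9) gives $\limsup_n\|w_n-d\|\le(\gamma+1)r_\varepsilon$ for every $\varepsilon$. Thus $w_n\to d$, and $d\in StP(T)$. $\square$

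**Corollary 3.1** *Let $\Omega$ have a weakly compact base, and let $A$ be closed and convex with $GP(A)\ne\emptyset$. There is a continuous map $R:(0,\varepsilon_0]\times Y\to GP(A)$ such that, for all $y\in A$ and $d\in Y$,*

*(i) $d\in PT_A(y)$ if and only if (6) holds;*

*(ii) $d\in GPT_A(y)$ if and only if (7) holds for some $\varepsilon\in(0,\varepsilon_0]$.*

*In particular, for each $d\in PT_A(y)$ there is a continuous curve $c:[0,1]\to GP(A)$ with $c(0)=y$ and right derivative $c'(0)=d$.*

**Proof.** Apply Proposition 2.1 (iii) to $A$ and to $T_A(y)$, and use Theorem 3.1. If $d\in PT_A(y)$, then $y\in GP(A)$ by Proposition 2.1. Put $c(0)=y$ and $c(t)=R(\varepsilon_0t,y+td)$ for $0<t\le1$. By (6), $c(t)=y+td+o(t)$. $\square$

We now show that weak compactness of the base is necessary. We use two classical results. The first is James' theorem [13]: a closed bounded convex set in a Banach space is weakly compact if every continuous linear functional attains its infimum on it. The second is due to Kadec and Pełczyński.

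**Theorem 3.2** ([1, Th. 1.5.6]) *Let $S$ be a bounded subset of a Banach space with $0\notin\operatorname{cl}S$. If $S$ contains no basic sequence, then the weak closure of $S$ is weakly compact and does not contain $0$.*

The first step of the next proof is a known observation on bounded and unbounded bases; see [6] and [8, Prop. 4.4].

**Lemma 3.2** *If $\Omega$ has no weakly compact base, there are a strictly positive $f\in Y^*$ and a basic sequence $(u_n)_{n\ge1}$ in $\Omega$ such that*

$$\|u_n\|=1,\qquad f(u_n)\le\frac1{n\cdot n!}.$$

**Proof.** Let $f_0$ be strictly positive. The set $\Theta=\Omega\cap\{f_0=1\}$ is a closed base. If $\Theta$ is unbounded, put $f=f_0$. If it is bounded, James' theorem gives $f_1\in Y^*$ which does not attain its infimum on $\Theta$, and we put $f=f_1-(\inf_\Theta f_1)f_0$. In both cases $f$ is strictly positive, and normalizing suitable elements of $\Theta$ gives unit vectors $x_n\in\Omega$ with $f(x_n)\to0$.

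Every weak cluster point of $(x_n)$ lies in $\Omega\cap\ker f=\{0\}$. Hence, if the weak closure of $S=\{x_n\mid n\ge1\}$ is weakly compact, it contains $0$. By Theorem 3.2, $S$ contains a basic sequence. Its terms are distinct, so $f$ tends to $0$ along it. A subsequence has the required properties. $\square$

Half-spaces defined by such functionals were used in [9, Ex. 3.4] to obtain efficient points which are not strictly efficient. We bend the boundary of the half-space so that its tangent cone at $0$ is unchanged while all nearby points become inefficient.

**Theorem 3.3** *Suppose that $\Omega$ has a base but no weakly compact base. There are a strictly positive $f\in Y^*$ and a closed convex set $A\subset B$ with nonempty interior such that*

*(i) $0\in GP(A)$, $T_A(0)=\{f\le0\}$ and $PT_A(0)=\ker f\ne\{0\}$;*

*(ii) $0$ is the only efficient point of $A$ in the open unit ball, so that $T_{P(A)}(0)=\{0\}$;*

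*(iii) for each nonzero $d\in\ker f$ there is a closed convex set $A_d\subset A$ with $0\in SE(A_d)$ and $d\in PT_{A_d}(0)\setminus T_{P(A_d)}(0)$.*

**Proof.** Take $f$ and $(u_n)$ from Lemma 3.2. In particular, $Y$ is infinite-dimensional. The coefficient functionals of a normalized basic sequence are uniformly bounded. By the Hahn–Banach theorem there are $\delta>0$ and $h_n\in Y^*$ with

$$\|h_n\|\le1,\qquad h_n(u_n)=\delta,\qquad h_n(u_m)=0\quad(m\ne n).$$

Put

$$Z_n=\operatorname{cl}\operatorname{span}\{u_m\mid m\ge n\},\qquad q_n(x)=\operatorname{dist}(x,Z_n).$$

The subspaces $Z_n$ decrease, and $\bigcap_nZ_n=\{0\}$ because $(u_n)$ is basic. Hence $q_n(x)$ is nondecreasing in $n$, and

$$\lim_nq_n(x)>0\qquad\text{for every } x\ne0. \tag{10}$$

For $x\in B$ define

$$\varphi_n(x)=\frac{q_n(x)^2}{2+h_n(x)},\qquad \Phi(x)=f(x)+\sum_{n\ge1}\frac{\varphi_n(x)}{n!},$$

and let

$$A=\{x\in B\mid\Phi(x)\le0\}.$$

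On $[0,1]\times[1,3]$ the function $(\sigma,\tau)\mapsto\sigma^2/\tau$ is convex and nondecreasing in $\sigma$. Its partial derivatives are bounded in absolute value by $2$ and $1$, respectively. Therefore each $\varphi_n$ is convex and $3$-Lipschitz on $B$, and $0\le\varphi_n(x)\le\|x\|^2$. Thus $\Phi$ is convex and continuous, and $A$ is closed and convex. Moreover, $\Phi(0)=0$ and, by (10),

$$f(x)<\Phi(x)\le f(x)+2\|x\|^2\qquad\text{for } x\in B\setminus\{0\}. \tag{11}$$

(i). By (11), $f<0$ on $A\setminus\{0\}$. Hence $0\in GP(A)$, with $C=\{f\ge0\}$. If $f(w)<0$, then (11) gives $\Phi(tw)<0$ and $tw\in\operatorname{int}A$ for small $t>0$. Consequently $\operatorname{int}A\neq\emptyset$ and $T_A(0)=\{f\le0\}$. As $f$ is strictly positive, the efficient points of this half-space are exactly the points of $\ker f$.

(ii). Let $x\in A$ with $0<\|x\|<1$, and let $0<s\le1-\|x\|$, so that $x+su_n\in B$ for all $n$. We compare $\varphi_m(x+su_n)$ with $\varphi_m(x)$.

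If $m<n$, then $u_n\in Z_m$ and $h_m(u_n)=0$, so the two values are equal.

If $m=n$, then $q_n(x+su_n)=q_n(x)$, and

$$\varphi_n(x+su_n)-\varphi_n(x)=-\frac{s\delta\,q_n(x)^2}{(2+h_n(x))(2+h_n(x+su_n))}\le-\frac{s\delta\,q_n(x)^2}{9}.$$

If $m>n$, then $\varphi_m(x+su_n)-\varphi_m(x)\le3s$.

Both $f(u_n)$ and $\sum_{m>n}1/m!$ are at most $1/(n\cdot n!)$. Summing up, we obtain

$$\Phi(x+su_n)-\Phi(x)\le\frac{s}{n!}\left(\frac4n-\frac{\delta\,q_n(x)^2}{9}\right).$$

By (10), the bracket is negative for all large $n$. For such $n$,

$$x+su_n\in A\qquad\text{for all } 0<s\le1-\|x\|. \tag{12}$$

Since $u_n\in\Omega^{\geq}$, we conclude that $x\notin P(A)$.

(iii). Let $d\in\ker f$, $d\ne0$. Then $d\notin\Omega$, and we can fix $0<r<\rho(d)$. The set $d+rB$ is closed, bounded, convex and does not contain $0$, so $K=\operatorname{cone}(d+rB)$ is a closed convex cone. Put $A_d=A\cap K$.

For $x\in\lambda(d+rB)$ with $\lambda\ge0$ we have $\|x\|\le\lambda(\|d\|+r)$ and $\rho(x)\ge\lambda(\rho(d)-r)$. Hence $0\in SE(A_d)$.

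If $w\in d+rB$ and $f(w)<0$, then $tw\in A_d$ for small $t>0$. Such vectors $w$ approximate $d$, so $d\in T_{A_d}(0)$. Since $T_{A_d}(0)\subset\{f\le0\}$, we get $d\in PT_{A_d}(0)$.

Finally, let $x_j=t_jd_j\in A_d$ with $t_j\downarrow0$ and $d_j\to d$. For large $j$ we have $x_j\in\operatorname{int}K$ and $0<\|x_j\|<1$. Applying (12) with small $s$ shows that $x_j\notin P(A_d)$. Thus $d\notin T_{P(A_d)}(0)$. $\square$

We can now state the main theorem.

**Theorem 3.4** *Let $Y$ be a Banach space and let $\Omega\subset Y$ be a closed convex cone with a base. The following are equivalent.*

*(a) $\Omega$ has a weakly compact base.*

*(b) For every closed convex $A\subset Y$, every $y\in GP(A)$ and every $d\in PT_A(y)$ there is a continuous curve $c:[0,1]\to GP(A)$ with $c(0)=y$ and $c'(0)=d$.*

*(c) $PT_A(y)\subset T_{GP(A)}(y)$ for every closed convex $A\subset Y$ and every $y\in GP(A)$.*

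*(d) $PT_A(y)\subset T_{P(A)}(y)$ for every closed bounded convex $A\subset Y$ and every $y\in SE(A)$.*

*(e) If $A\subset Y$ is closed, bounded and convex with nonempty interior, and $y\in GP(A)$ admits a nonzero tradeoff direction, then $y$ is not isolated in $P(A)$.*

**Proof.** Corollary 3.1 gives (a) $\Rightarrow$ (b), and (b) $\Rightarrow$ (c) is clear. Since $SE(A)\subset GP(A)\subset P(A)$, condition (c) implies both (d) and (e). If (a) fails, then (d) fails by Theorem 3.3 (iii), and (e) fails by Theorem 3.3 (i) and (ii). $\square$

**Example 3.1** In a reflexive space, condition (a) means that $\Omega$ has a bounded base. It is satisfied by the Lorentz cone $\{(u,t)\in H\times R\mid\|u\|\le t\}$ over an infinite-dimensional Hilbert space $H$. This cone has no compact base, so [2, Th. 3.4] does not apply to it.

Condition (a) fails for the positive cones of $c_0$, $C[0,1]$, $\ell^p$ and $L^p[0,1]$, $1\le p\le\infty$. Indeed, under (a) every strictly positive functional is bounded away from zero on the unit vectors of $\Omega$. This is false for $\sum_n2^{-n}x_n$ in the sequence spaces and for $\int_0^1sx(s)\,ds$ in the function spaces. The cones $\ell^1_+$ and $L^1_+$ have bounded bases, so a bounded base is not sufficient for (1). For these two cones Theorem 3.1 still provides curves in all strictly efficient tangent directions.

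Our last result shows that compactness of the base is exactly what is needed when convexity of $A$ is dropped.

**Theorem 3.5** *Let $Y$ be a Banach space and let $\Omega\subset Y$ be a closed convex cone with a base. The inclusion $PT_A(y)\subset T_{GP(A)}(y)$ holds for every closed $A\subset Y$ and every $y\in GP(A)$ if and only if $\Omega$ has a compact base.*

**Proof.** $\leftarrow$ We may take $y=0$. By Proposition 2.1 (i), $0\in SE(A)$ with some constant $L$. Let $d\in PT_A(0)$, and choose $t_n\downarrow0$ and $w_n\to d$ with $t_nw_n\in A$. Let $\varepsilon_n\downarrow0$, $\varepsilon_n\le\varepsilon_0$. By Lemma 3.1 (i) there are $v_n$ with

$$t_nv_n\in M(\varepsilon_n,t_nw_n)\subset GP(A).$$

Inequality (3) with $a'=t_nw_n$ gives $\rho(v_n-w_n)\le\varepsilon_n(\gamma+1)\|v_n-w_n\|$. Hence

$$\|v_n\|\le L\rho(v_n)\le L\|w_n\|+L\varepsilon_n(\gamma+1)(\|v_n\|+\|w_n\|).$$

It follows that $(v_n)$ is bounded, and then that $\rho(v_n-d)\to0$. Bounded subsets of $\Omega$ are relatively compact, so along a subsequence $v_n\to d+\omega$ with $\omega\in\Omega$. Since $d+\omega\in T_{GP(A)}(0)\subset T_A(0)$ and $d$ is efficient in $T_A(0)$, we get $\omega=0$.

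$\rightarrow$ Suppose that $\Omega$ has no compact base, and let $f$ be strictly positive with $\|f\|=1$. The set of unit vectors of $\Omega$ is not compact, since otherwise its image under $u\mapsto u/f(u)$ would be a compact base. Choose unit vectors $u_n\in\Omega$ with no convergent subsequence. The half-space $\{f<-1\}$ contains a line and $-\Omega$ does not, so there is $d\notin-\Omega$ with $f(d)<-1$. Put

$$A=\{0\}\cup\{d/n\mid n\ge1\}\cup\{(d+u_n)/n\mid n\ge1\}.$$

The set $A$ is compact, and $0\in GP(A)$ because $f<0$ on $A\setminus\{0\}$.

The norms $\|d+u_n\|$ are bounded and bounded away from zero. If the points $(d+u_n)/n$ generated a nonzero tangent vector at $0$, then $(u_n)$ would have a convergent subsequence. Hence $T_A(0)=\{\lambda d\mid\lambda\ge0\}$. As $d\notin\Omega\cup(-\Omega)$, we have $d\in PT_A(0)$. On the other hand, each $d/n$ is dominated by $(d+u_n)/n$. Therefore $T_{P(A)}(0)=\{0\}$, and the inclusion fails. $\square$

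## References

[1] Albiac F., Kalton N.J., Topics in Banach Space Theory, Springer, New York 2006

[2] Bednarczuk E.M., Proper efficiency via tradeoff directions. Convex case, Research Report RB/48/2002, Systems Research Institute, Polish Academy of Sciences, Warsaw 2002

[3] Bednarczuk E.M., Stability analysis for parametric vector optimization problems, Dissertationes Math., 442(2007)

[4] Bednarczuk E.M., Song W., Contingent epiderivative and its applications to set-valued optimization, Control and Cybernetics, 27(1998), no. 3

[5] Borwein J.M., Zhuang D., Super efficiency in vector optimization, Trans. Amer. Math. Soc., 338(1993), 105-122

[6] Casini E., Miglierina E., Cones with bounded and unbounded bases and reflexivity, Nonlinear Anal., 72(2010), 2356-2366

[7] Casini E., Miglierina E., The geometry of strict maximality, SIAM J. Optim., 20(2010), 3146-3160

[8] Casini E., Miglierina E., Polyrakis I.A., Xanthos F., Reflexive cones, arXiv:1201.4927

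[9] Daniilidis A., De Bernardi C.A., Miglierina E., ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509

[10] Ekeland I., On the variational principle, J. Math. Anal. Appl., 47(1974), 324-353

[11] Georgiev P.G., Parametric Borwein-Preiss variational principle and applications, Proc. Amer. Math. Soc., 133(2005), 3211-3225

[12] Henig M., Buchanan J.T., Tradeoff directions in multiobjective optimization problems, Math. Programming, 78(1997), 357-374

[13] James R.C., Weakly compact sets, Trans. Amer. Math. Soc., 113(1964), 129-140

[14] Le T.T., Pham T.H., Sensitivity analysis in parametric vector optimization in Banach spaces via $\tau^w$-contingent derivatives, Turkish J. Math., 44(2020), 152-168

[15] Miettinen K., Mäkelä M.M., On generalized trade-off directions in nonconvex multiobjective optimization, Math. Programming, 92(2002), 141-151

[16] Miglierina E., Molho E., Convergence of minimal sets in convex vector optimization, SIAM J. Optim., 15(2005), 513-526

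[17] Shi D.S., Contingent derivative of the perturbation map in multiobjective optimization, JOTA, 70(1991), 385-396

[18] Tanino T., Sensitivity analysis in multiobjective optimization, JOTA, 56(1988), 479-499

[19] Veselý L., A parametric smooth variational principle and support properties of convex sets and functions, J. Math. Anal. Appl., 350(2009), 550-561
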